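\documentclass[letterpaper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{enumitem}
\setlist{nosep}
\usepackage[margin=0.94in]{geometry}
\usepackage{float}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\floatstyle{boxed}
\newfloat{boxedalgorithm}{tbp}{loa}
\floatname{boxedalgorithm}{Algorithm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\bra}[1]{\langle #1\vert}
\newcommand{\braket}[2]{\langle #1\vert #2\rangle}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\QSI}{\mathrm{QSI}_n^{\eps}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Exp}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

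\title{Sample-Optimal Quantum State Identity Testing\\ with Parallel Swap Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the relaxed quantum state identity problem, one receives copies of $n$ unknown pure states and must decide whether all pairwise fidelities are at least $1-\eps$ or one of them is at most $\eps$. Hung and Tsai proved that $\Theta(\log(n/\delta))$ copies of each state are necessary and sufficient, for fixed $\eps\in(0,1/4)$ and error $\delta<1/2$ bounded away from $1/2$. We give short, elementary proofs of both of their bounds, with the same dependence on $\eps$. For the upper bound, we replace the Schur transform by a swap test between each state and a random partner. The resulting algorithm is sample-optimal and has constant depth, two properties that they obtained from separate algorithms. For the lower bound, one application of the Cauchy--Schwarz inequality gives the dependence on $n$ and $\delta$ together.
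\end{abstract}

\section{Introduction}

The \emph{quantum state identity problem} is the task of checking that $n$ sources all prepare the same unknown state. In its exact version, any two of the states are promised to be equal or orthogonal, and this version is well understood. Kada, Nishimura, and Yamakami \cite{KNY} proved that the Permutation Test is the best one-copy test with perfect completeness. Buhrman, Grinko, Verduyn Lunel, and Weggemans \cite{BGVW} extended its optimality to two-sided error. Both papers asked what happens when the promise holds only approximately. We use the formulation of this question given by Hung and Tsai \cite{HT}.

\begin{definition}[$\QSI$]\label{dfn:qsi}
Let $n,d\ge2$ and $\eps\in[0,1/2)$. The input consists of copies of pure states $\ket{\psi_1},\dots,\ket{\psi_n}\in\mathbb C^d$, with fidelities $F_{ij}:=|\braket{\psi_i}{\psi_j}|^2$. One of the following is promised.
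\begin{itemize}
\item \textbf{Yes instance:} $F_{ij}\ge1-\eps$ for all $i,j$.
\item \textbf{No instance:} $F_{ab}\le\eps$ for some $a\ne b$.
\end{itemize}
An algorithm has \emph{error $\delta$} if it rejects each yes instance with probability at most $\delta$ (completeness) and accepts each no instance with probability at most $\delta$ (soundness).
\end{definition}

Hung and Tsai determined the number of copies needed for each fixed $\eps\in(0,1/4)$. Their optimal algorithm measures Jucys--Murphy operators through the Schur transform. Its analysis uses Schur--Weyl duality and the spectrum of these operators in Young's orthogonal basis. They also gave a constant-depth algorithm made of swap tests, which uses $O(\log(2/\delta))$ times as many copies. More recently, Senge \cite[Section~10.30.43]{Senge} reported that quantum threshold search, applied to pairwise swap tests, gives $O(\log(n/\delta)/(1-2\eps)^2)$ copies for all $\eps<1/2$. That bound covers a wider range of $\eps$ than we do, but it rests on a general theorem about running many incompatible measurements on the same copies; see \cite{HLM,BO} for results of this type.

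We show that the bounds of \cite{HT} need neither representation theory nor any reuse of copies.

\subsection{Our results}

We prove the upper and lower bounds of \cite{HT} over their full parameter ranges. The only result we quote without proof, beyond basic linear algebra and calculus, is Hoeffding's inequality.

\subsubsection{An algorithm for quantum state identity}

The following theorem implies both Theorem~1.2 and Theorem~1.3 of \cite{HT}.

\begin{theorem}[Summary of Theorems~\ref{thm:soundness} and~\ref{thm:completeness}]\label{thm:upper}
Let $\eps\in(0,1/4)$, $\delta\in(0,1)$, and $\gamma=\frac12-\sqrt\eps$. A randomized constant-depth quantum algorithm solves $\QSI$ with error $\delta$ from
\begin{align}
2\left\lceil\frac{8}{\gamma^2}\log\frac n\delta\right\rceil
\end{align}
copies of each input state.
\end{theorem}

Each state is swap-tested against a uniformly random partner, and the partner is drawn afresh for every test. The $\pm1$ outcomes collected by state $i$ then have mean $\frac1n\sum_jF_{ij}$. In a yes instance all of these means exceed $3/4$, and in a no instance one of them is below $3/4$. One random cyclic shift supplies partners to all the states at once, at a cost of two copies of each.

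Both ingredients come from \cite{HT}. The statistic $\sum_jF_{ij}$, and the eigenvalue bound that makes it small in a no instance, appear in their Jucys--Murphy protocol. Random pairings appear in their constant-depth protocol, which keeps each pairing for many tests in order to judge individual pairs, and so loses a logarithmic factor. Our observation is that one test per pairing, with outcomes tallied by state, estimates the statistic with the same error bounds that they obtain from the Schur transform. Swap tests on random pairs have stood in for collective measurements in other settings, including the Circle Test on three states \cite{KNY} and unitary Schur sampling \cite{BJPM}. Table~\ref{tabl:comparison} compares the costs.

\begin{table}[h!]
\centering
\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{llll}
\hline
Algorithm & Copies per state & Gate count & Depth\\
\hline
Random matching \cite{HT}
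& $O\big(\frac1{\gamma^2}\log\frac n\delta\log\frac2\delta\big)$
& $O\big(\frac{n\log d}{\gamma^2}\log\frac n\delta\log\frac2\delta\big)$
& $O(1)$\\
Jucys--Murphy \cite{HT}
& $O\big(\frac1{\gamma^2}\log\frac n\delta\big)$
& $\tilde O\big(\frac{\min\{n^4,nd^4\}}{\gamma^2}\log\frac n\delta\big)$
& $\tilde O(\min\{n^4,nd^4\})$\\
Random shift (this work)
& $O\big(\frac1{\gamma^2}\log\frac n\delta\big)$
& $O\big(\frac{n\log d}{\gamma^2}\log\frac n\delta\big)$
& $O(1)$\\
\hline
\end{tabular}
\caption{Algorithms for $\QSI$ with $\eps<1/4$, in the cost model of \cite{HT}. A state occupies $\lceil\log_2d\rceil$ qubits, connectivity is unrestricted, and classical pre- and post-processing are not counted. The notation $\tilde O$ hides polylogarithmic factors.}
\label{tabl:comparison}
\end{table}

\subsubsection{Sample complexity lower bound}

The next statement is Theorem~1.4 of \cite{HT}, with an explicit constant.

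\begin{theorem}[Summary of Theorem~\ref{thm:lower}]\label{thm:lower-intro}
Let $\eps\in(0,1/4)$, $c>0$, and $0<\delta\le1/2-c$. Solving $\QSI$ with error $\delta$ takes at least
\begin{align}
2c^2\cdot\frac{\log(n/\delta)}{\log(1/\eps)}
\end{align}
copies of each input state.
\end{theorem}

From \cite{HT} we take the idea of hiding one far state at a random position among random-phase qubits near $\ket0$, and of bounding a second moment. Their proof obtains the dependence on $\delta$ from the Helstrom bound. It obtains the dependence on $n$ separately, by diagonalizing in the Dicke basis and computing moments of binomial likelihood ratios.

We make two changes. First, we hide the state $\ket1$ itself. The likelihood ratio is then proportional to the number of inputs whose copies all read $1$, and its variance is immediate. Second, we keep the rejection operator inside the Cauchy--Schwarz inequality, as in the Hammersley--Chapman--Robbins bound \cite{Ham,CR}. This produces the ratio $n/\delta$ in one step.

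\subsection{Discussion}

Theorem~\ref{thm:upper} shows that, for fixed $\eps<1/4$, optimal sample complexity costs nothing in depth. It is achieved by measuring two copies at a time, on pairs chosen before any outcome is seen.

The restriction $\eps<1/4$ cannot be removed for algorithms that choose disjoint pairs of copies in advance and see only the swap test outcomes. To see this, let $\eps\ge1/4$ and $\ket{u_\pm}=\frac{\sqrt3}2\ket0\pm\frac12\ket1$, and put $\ket0$ at all positions except $a$ and $b$. Putting $\ket{u_+},\ket{u_+}$ at these two positions gives a yes instance, and putting $\ket{u_+},\ket{u_-}$ gives a no instance. The only fidelity that differs is $F_{ab}$. With $m$ copies of each state there are at most $nm/2$ tests, so some pair $\{a,b\}$ is tested with probability at most $m/(n-1)$. Hence $m\ge(1-2\delta)(n-1)$. We do not know whether other constant-depth algorithms achieve logarithmic sample complexity, independently of $d$, in this range.

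\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown.

\subsection{The swap test}\label{sec:swap}

The \emph{swap test} \cite{BBD,BCWW} measures the observable $\mathrm{SWAP}$ that exchanges two registers. On $\ket\psi\ket\phi$, its outcome $Z\in\{-1,+1\}$ satisfies
\begin{align}\label{eq:swap}
\Exp[Z]=\bra\psi\bra\phi\,\mathrm{SWAP}\,\ket\psi\ket\phi=|\braket\psi\phi|^2 .
\end{align}
The test has a known constant-depth implementation \cite{GC,CSSC}. The operator $\mathrm{SWAP}$ is a tensor product of two-qubit swaps, each of which is diagonal in the Bell basis. It therefore suffices to measure corresponding qubits in the Bell basis and multiply the eigenvalues classically. This takes one layer of CNOT gates and one layer of Hadamard gates.

\subsection{Concentration}

\begin{lemma}[Hoeffding {\cite[Theorem~2]{Hoe}}]\label{lem:hoeffding}
Let $\bar Z$ be the average of $L$ independent random variables in $[-1,1]$, each with mean $\mu$. For every $t>0$, each of $\Pr[\bar Z\ge\mu+t]$ and $\Pr[\bar Z\le\mu-t]$ is at most $e^{-Lt^2/2}$.
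\end{lemma}

\section{A sample-optimal algorithm in constant depth}\label{sec:algorithm}

In this section we prove Theorem~\ref{thm:upper}. Throughout, $\eps\in(0,1/4)$ and $\gamma=\frac12-\sqrt\eps$, and indices of states are taken modulo $n$.

\begin{boxedalgorithm}[H]
\caption{Random-shift protocol.}
\label{alg:shift}
\vspace{0.5em}
\textbf{Input:} Copies of $\ket{\psi_1},\dots,\ket{\psi_n}$, and parameters $\eps\in(0,1/4)$ and $\delta\in(0,1)$.

\medskip
\textbf{Output:} \texttt{accept} or \texttt{reject}.

\medskip
\textbf{Procedure:}
\begin{enumerate}
\item Let $L:=\big\lceil\frac8{\gamma^2}\log\frac n\delta\big\rceil$.
\item Independently for each round $r\in[L]$:
\begin{enumerate}
\item Take two new copies of each state, and draw a shift $s_r\in[n]$ uniformly.
\item For every $i\in[n]$, apply the swap test to the first copy of $\ket{\psi_i}$ and the second copy of $\ket{\psi_{i+s_r}}$. Call the outcome $Z_{i,r}\in\{-1,+1\}$.
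\end{enumerate}
\item Let $\bar Z_i:=\frac1L\sum_{r=1}^LZ_{i,r}$. Return \texttt{accept} if $\bar Z_i\ge3/4$ for every $i$, and \texttt{reject} otherwise.
\end{enumerate}
\end{boxedalgorithm}

Since $i\mapsto i+s_r$ is a bijection, every copy takes part in exactly one test.

\begin{lemma}[Average-fidelity estimator]\label{lem:estimator}
For each fixed $i$, the outcomes $Z_{i,1},\dots,Z_{i,L}$ are independent and have mean $\mu_i:=\frac1n\sum_{j=1}^nF_{ij}$.
\end{lemma}
\begin{proof}
Different rounds use different copies and independent shifts. Given $s_r$, the mean of $Z_{i,r}$ is $F_{i,i+s_r}$ by \eqref{eq:swap}, and $i+s_r$ is uniform in $[n]$.
\end{proof}

\begin{theorem}[Soundness]\label{thm:soundness}
On a no instance, Algorithm~\ref{alg:shift} accepts with probability at most $e^{-L\gamma^2/8}\le\delta/n$.
\end{theorem}
\begin{proof}
Suppose $F_{ab}\le\eps$. The operator $\proj{\psi_a}+\proj{\psi_b}$ has the same nonzero eigenvalues as the $2\times2$ Gram matrix of $\ket{\psi_a},\ket{\psi_b}$, whose eigenvalues are $1\pm\sqrt{F_{ab}}$. Hence, for every $j\in[n]$,
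\begin{align}
F_{aj}+F_{bj}=\bra{\psi_j}\big(\proj{\psi_a}+\proj{\psi_b}\big)\ket{\psi_j}\le1+\sqrt\eps=\frac32-\gamma .
\end{align}
Averaging over $j$ gives $\mu_a+\mu_b\le\frac32-\gamma$, so $\mu_i\le\frac34-\frac\gamma2$ for some $i\in\{a,b\}$. Acceptance requires $\bar Z_i\ge\frac34$. By Lemmas~\ref{lem:estimator} and~\ref{lem:hoeffding} with $t=\gamma/2$, this has probability at most $e^{-L\gamma^2/8}$.
\end{proof}

\begin{theorem}[Completeness]\label{thm:completeness}
On a yes instance, Algorithm~\ref{alg:shift} rejects with probability at most $ne^{-L\gamma^2/8}\le\delta$.
\end{theorem}
\begin{proof}
Since $\sqrt\eps<\frac12$, every $i$ satisfies $\mu_i\ge1-\eps\ge1-\frac{\sqrt\eps}2=\frac34+\frac\gamma2$. By the same two lemmas, $\Pr[\bar Z_i<\frac34]\le e^{-L\gamma^2/8}$. A union bound over $i$ finishes the proof.
\end{proof}

\paragraph{Complexity of Algorithm~\ref{alg:shift}.}
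The algorithm consumes $2L$ copies of each state. Once the shifts are drawn, its $nL$ swap tests act on disjoint registers and can run simultaneously. By Section~\ref{sec:swap}, the whole circuit has two layers and $2nL\lceil\log_2d\rceil$ gates, followed by a computational-basis measurement. This completes the proof of Theorem~\ref{thm:upper}.

\section{Sample complexity lower bound}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower-intro}. The hard inputs lie in the span of $\ket0$ and $\ket1$, so they are available in every dimension $d\ge2$.

\begin{problem}\label{prob:hard}
Let $p:=\eps/4$ and $\ket{\phi_\theta}:=\sqrt{1-p}\,\ket0+e^{\ii\theta}\sqrt p\,\ket1$. Distinguish the following cases.
\begin{enumerate}
\item Yes case: the states are $\ket{\phi_{\theta_1}},\dots,\ket{\phi_{\theta_n}}$ for some phases $\theta_1,\dots,\theta_n$.
\item No case: as above, but one of the states is replaced by $\ket1$.
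\end{enumerate}
\end{problem}

These are yes and no instances of $\QSI$, respectively, because
\begin{align}
|\braket{\phi_\theta}{\phi_{\theta'}}|^2\ge(1-2p)^2\ge1-\eps
\qquad\text{and}\qquad
|\braket1{\phi_\theta}|^2=p\le\eps .
\end{align}
We call the $m$ copies of one input a \emph{block}. With $\theta$ uniform in $[0,2\pi)$, define
\begin{align}
\omega:=\Exp_\theta\big[\proj{\phi_\theta}^{\otimes m}\big],
\qquad
\Pi:=\proj{1^m},
\qquad
q:=p^m=(\eps/4)^m .
\end{align}

\begin{lemma}\label{lem:eigenvector}
We have $\omega\Pi=q\Pi$.
\end{lemma}
\begin{proof}
For $x\in\{0,1\}^m$ of Hamming weight $|x|$, the entry $\bra x\omega\ket{1^m}$ is a multiple of $\Exp_\theta[e^{\ii\theta(|x|-m)}]$. It therefore vanishes unless $x=1^m$, in which case it equals $p^m$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\eps,\delta\in(0,1/2)$. If an algorithm solves Problem~\ref{prob:hard} with error $\delta$ from at most $m$ copies of each state, and in particular if it solves $\QSI$ in this way, then
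\begin{align}\label{eq:lower}
\left(\frac4\eps\right)^m\ge1+(1-2\delta)^2\,\frac n\delta .
\end{align}
If moreover $\eps<1/4$ and $\delta\le1/2-c$ with $c>0$, then $m\ge2c^2\log(n/\delta)/\log(1/\eps)$.
\end{theorem}
\begin{proof}
The algorithm rejects a state $\rho$ of the $n$ blocks with probability $\tr(E\rho)$, for some operator $0\le E\le I$. The state $\rho_0:=\omega^{\otimes n}$ is a mixture of yes inputs, so
\begin{align}\label{eq:yes}
\tr(E^2\rho_0)\le\tr(E\rho_0)\le\delta .
\end{align}
Let $\Pi_i$ denote $\Pi$ acting on block $i$. By Lemma~\ref{lem:eigenvector}, $\rho_0\Pi_i/q$ is $\rho_0$ with its $i$th block replaced by $\proj{1^m}$. This is a mixture of no inputs, so $\tr(E\rho_0\Pi_i)\ge q(1-\delta)$. Summing over $i$, with $N:=\sum_i\Pi_i$, gives
\begin{align}\label{eq:no}
\tr(E\rho_0N)\ge nq(1-\delta).
\end{align}
In the product state $\rho_0$, the observable $N$ is a sum of $n$ independent bits of mean $\tr(\omega\Pi)=q$. It has mean $nq$ and variance $nq(1-q)$. Now use \eqref{eq:yes} and \eqref{eq:no}, and apply the Cauchy--Schwarz inequality to the operators $E\rho_0^{1/2}$ and $\rho_0^{1/2}(N-nqI)$:
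\begin{align}
nq(1-2\delta)
\le\tr\big[E\rho_0(N-nqI)\big]
\le\sqrt{\tr(E^2\rho_0)\,\tr\big[\rho_0(N-nqI)^2\big]}
\le\sqrt{\delta\,nq(1-q)} .
\end{align}
Squaring and dividing by $\delta nq^2$ gives $(1-2\delta)^2n/\delta\le1/q-1$, which is \eqref{eq:lower}.

For the last claim, note that $4c^2\le(1-2\delta)^2<1$. Bernoulli's inequality gives $1+4c^2n/\delta\ge(n/\delta)^{4c^2}$, and $\eps<1/4$ gives $4/\eps\le\eps^{-2}$. Thus \eqref{eq:lower} implies $\eps^{-2m}\ge(n/\delta)^{4c^2}$, and the claim follows by taking logarithms.
\end{proof}

\begin{remark}
Theorem~5.6 of \cite{HT} also states the lower bound for their own family of hard inputs. This is not needed for Theorem~\ref{thm:lower-intro}, but the same proof covers it. In that family, $p<1/2$ is defined by $p(1-p)=\eps/4$, and the hidden state is $D\ket{\phi_\theta}$, where $D=\mathrm{diag}(\kappa^{-1/2},\kappa^{1/2})$ and $\kappa=(1-p)/p\le4/\eps$. Define $\omega$ with this $p$, keep $q=(\eps/4)^m$, and replace $\Pi$ by $q(D^2)^{\otimes m}$, so that $0\le\Pi\le I$. Phase averaging leaves no entries of $\omega$ between strings of different weights, so $\omega$ commutes with $D^{\otimes m}$. Hence $\omega\Pi/q=D^{\otimes m}\omega D^{\otimes m}$ is again the averaged hidden block. Each summand of $N$ takes values in $[0,1]$ and has mean $q$, so the variance of $N$ is at most $nq(1-q)$, and \eqref{eq:lower} follows as before.
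\end{remark}

\section*{AI statement}

This manuscript and its proofs were produced by Claude, an AI system. The proofs have not been formally verified.

\begin{thebibliography}{99}

\bibitem{BO}
Costin B\u{a}descu and Ryan O'Donnell.
\newblock Improved quantum data analysis.
\newblock arXiv:2011.10908, 2020.

\bibitem{BBD}
Adriano Barenco, Andr\'e Berthiaume, David Deutsch, Artur Ekert, Richard Jozsa, and Chiara Macchiavello.
\newblock Stabilization of quantum computations by symmetrization.
\newblock {\em SIAM Journal on Computing}, 26(5):1541--1557, 1997.

\bibitem{BJPM}
Shrigyan Brahmachari, David Jakab, Henry~D. Pfister, and Iman Marvian.
\newblock Unitary Schur sampling of qudits via random SWAP tests: Hunt for antisymmetry.
\newblock arXiv:2610.02103, 2026.

\bibitem{BCWW}
Harry Buhrman, Richard Cleve, John Watrous, and Ronald de~Wolf.
\newblock Quantum fingerprinting.
\newblock {\em Physical Review Letters}, 87(16):167902, 2001.

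\bibitem{BGVW}
Harry Buhrman, Dmitry Grinko, Philip Verduyn~Lunel, and Jordi Weggemans.
\newblock Permutation tests for quantum state identity.
\newblock arXiv:2405.09626, 2024.

\bibitem{CR}
Douglas~G. Chapman and Herbert Robbins.
\newblock Minimum variance estimation without regularity assumptions.
\newblock {\em Annals of Mathematical Statistics}, 22(4):581--586, 1951.

\bibitem{CSSC}
Lukasz Cincio, Yi\u{g}it Suba\c{s}{\i}, Andrew~T. Sornborger, and Patrick~J. Coles.
\newblock Learning the quantum algorithm for state overlap.
\newblock {\em New Journal of Physics}, 20(11):113022, 2018.

\bibitem{GC}
Juan~Carlos Garcia-Escartin and Pedro Chamorro-Posada.
\newblock SWAP test and Hong-Ou-Mandel effect are equivalent.
\newblock {\em Physical Review A}, 87(5):052330, 2013.

\bibitem{Ham}
John~M. Hammersley.
\newblock On estimating restricted parameters.
\newblock {\em Journal of the Royal Statistical Society, Series B}, 12(2):192--240, 1950.

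\bibitem{HLM}
Aram~W. Harrow, Cedric Yen-Yu Lin, and Ashley Montanaro.
\newblock Sequential measurements, disturbance and property testing.
\newblock arXiv:1607.03236, 2016.

\bibitem{Hoe}
Wassily Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock {\em Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{HT}
Shih-Han Hung and Ming-Hsien Tsai.
\newblock Efficient quantum state identity testing.
\newblock arXiv:2610.04597, 2026.

\bibitem{KNY}
Masaru Kada, Harumichi Nishimura, and Tomoyuki Yamakami.
\newblock The efficiency of quantum identity testing of multiple states.
\newblock {\em Journal of Physics A: Mathematical and Theoretical}, 41(39):395309, 2008.

\bibitem{Senge}
Sebastian Senge.
\newblock LAIF: Autoresearch for the rest of us. A framework for open computational problems, with its results of October and November 2026.
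\newblock arXiv:2612.01141, 2026.

\end{thebibliography}

\end{document}
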